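\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Error exponents for state transfer and state generation\\ via black-box error reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error exponents for quantum protocols are usually derived from a formula for the optimal rate. We obtain positive exponents without one. Consider any number of parties who must turn copies of a finite-dimensional source, purified by a reference, into copies of a pure state, or generate copies of an arbitrary mixed state, or both. We prove that any protocol on a long enough block, with error below a threshold independent of the block length, can be turned into protocols with exponentially small error. The given protocol may rely on any noisy resources. The price is an arbitrarily small fraction of extra uses and two-way quantum communication at an arbitrarily small rate; the threshold depends on this price and on the task. If the resources can supply that communication themselves, every cost above the optimum has a positive exponent. This covers LOCC conversion of a distillable state into any multipartite mixed state, as well as state redistribution and nonlocal gates over noisy networks that can carry qubits both ways. For protocols that keep their environment, we also treat the simulation of arbitrary channels in diamond norm. We do not determine the best exponent.
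\end{abstract}

\section{Introduction}

A coding theorem says that the error of a protocol on $n$ copies can be made to vanish. An error exponent says that it can be made as small as $e^{-cn}$, and since Gallager \cite{gallager} this has been the form in which one would like to have an achievability result. Sharma \cite{sharma} looked for a single method that gives such bounds across quantum information theory, and obtained them for many protocols from a R\'enyi version of the decoupling theorem. The bounds have since been sharpened \cite{dupuis,cdg}. For catalytic decoupling and state merging, the exponents are now known exactly over a range of rates \cite{liyao,bcy}.

These proofs start from an entropic formula for the rate, possibly a regularized one, and analyze a protocol that attains it. Many tasks offer no such starting point. Examples are converting one mixed entangled state into another, moving the parts of a multipartite source through a noisy network, and implementing a nonlocal gate with noisy resources.

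For sending messages there is a second method, concatenation \cite{forney}. One takes any good block protocol and removes its occasional failures with an outer code. This also works for sending qubits and for distilling maximally entangled states (see, e.g., Ref.~\cite{datta}). It depends on the target being a noiseless resource that can carry a code. If the target is a mixed state, there may be no test that tells a good copy from a bad one. If the input is a distributed source, an outer code would change the state for which the block protocol was designed. Yet without some encoding, whatever a faulty block leaks about the reference is lost for good.

Is there a substitute for concatenation in these cases? We show that there is, provided that the target is a pure state shared with the reference, an arbitrary mixed state independent of it, or a product of the two. Theorem~\ref{thm:main} turns one sufficiently long and accurate block protocol into protocols with exponentially small error. It needs a slightly larger number of uses of the block protocol, and two-way quantum communication at an arbitrarily small rate. The construction depends on the channel that the block protocol implements, but not on how it is implemented.

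The proof has two ingredients. The first is that a nonlocal unitary which moves a state by at most $\varepsilon$ can be applied to many copies, with exponentially small error, using $O(\varepsilon\log(d/\varepsilon))$ qubits per copy for a fixed number of parties. Since the dimension $d$ enters through its logarithm, the cost stays small when a copy is itself a long block. The protocol adapts interaction-free measurement \cite{kwiat} and distributed Grover search \cite{bcw}. Charging a query by its probability is the idea behind Las Vegas query complexity \cite{belovs}. Conversions between nearby states were used to prove continuity of entanglement measures by Vidal \cite{vidal} in the interior of the distillable states, by Vrana \cite{vrana} for pure states, and by Schmitt and Sutter \cite{schmitt} for bipartite mixed states. These are the closest precedents for this step. We need a version that has exponentially small error and respects a reference system.

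The second ingredient is a decoupling theorem for permutations. Shuffling the source together with a few suitably prepared extra systems makes it almost independent of the reference. The first ingredient then makes it exactly independent, so that a faulty protocol has nothing to leak. Permutations are the right operations because they are local and commute with every tensor-power target. Hiding a system by its position appears in port-based teleportation \cite{pbt} and in covariant codes \cite{faist}. Hiding a histogram with added samples appears in the shuffle model of privacy \cite{balle}, and Ref.~\cite{replica} uses appended systems and symmetrization in a decorrelation channel. Our estimate uses the scaling of local asymptotic normality \cite{kahn}, but is proved directly.

We do not estimate the reliability function. Where the bounds of Refs.~\cite{sharma,bcy} apply, they are explicit and need no backward communication, so our result does not replace them. We also leave open the case of a general mixed target correlated with the reference when the resources are noisy.

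Section~\ref{sec:prelim} fixes the notation. Sections~\ref{sec:correct} and~\ref{sec:mask} prove the two ingredients, and Section~\ref{sec:main} combines them. The next three sections treat entanglement conversion, source coding and gates over networks, and channel simulation. Auxiliary lemmas are in the appendix.

\section{Notation and Preliminaries}
\label{sec:prelim}

All Hilbert spaces are finite dimensional, and $|X|$ is the dimension of $\cH_X$. Superscripts denote systems and marginals. We use the same letter for a unit vector and its density matrix. We write $\|\cdot\|$ for the norm of a vector or the operator norm, $\|\cdot\|_1$ for the trace norm, and $\|\cdot\|_\diamond$ for the diamond norm. Logarithms are to the base $2$, and $h$ is the binary entropy. A channel is a completely positive trace-preserving map.

We use three standard facts.
\begin{enumerate}
\item[(F1)] For unit vectors, $\|uu^\dagger-vv^\dagger\|_1\le2\|u-v\|$.
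\item[(F2)] If $u^{AB}$ purifies $\rho^A$ and $|B|\ge|A|$, then any state $\sigma^A$ has a purification $v^{AB}$ with $\|u-v\|^2\le\|\rho-\sigma\|_1$ \cite{uhlmann,fuchs}.
\item[(F3)] If $A,B:\cH\to\cH'$ satisfy $A^\dagger A=B^\dagger B$, then $B=UA$ for a unitary $U$ on $\cH'$. In particular, two pure states of $XR$ with the same marginal on $R$ differ by a unitary on $X$.
\end{enumerate}

\subsection{Distributed systems}

There are $m\ge2$ parties, and party $1$ is called the \emph{hub}. A \emph{distributed system} is $X=X_1\cdots X_m$, where party $i$ holds $X_i$. We put $d_X=|X_2|\cdots|X_m|$, which does not count the hub's share. Qubits are always sent between the hub and another party, in either direction, and we count their total number. For $0<\varepsilon\le1/2$ and $d\ge1$, let
\begin{equation}
f(\varepsilon,d)=8\varepsilon\left[\log d+2m\log(2/\varepsilon)\right].
\end{equation}
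Note that $f(\varepsilon,d^N)\le Nf(\varepsilon,d)$, and that $f(\varepsilon,d)\to0$ as $\varepsilon\to0$.

\subsection{Tasks and models}

\begin{definition}
A {\bf task} is a triple $(\psi^{XR},\varphi^{YR},\sigma^Z)$. Here $X,Y,Z$ are distributed systems, $R$ is a reference that no party can access, $\psi$ and $\varphi$ are pure states with $\psi^R=\varphi^R$, and $\sigma$ is any state. The {\bf error} of a channel $\Lambda:X^n\to Y^nZ^n$ is
\begin{equation}
\left\|\Lambda(\psi^{\otimes n})-(\varphi\otimes\sigma)^{\otimes n}\right\|_1 .
\end{equation}
\end{definition}

We speak of \emph{state generation} if $X,Y,R$ are trivial, and of \emph{state transfer} if $Z$ is trivial. We write $\theta=\psi^X$ and take $|R|$ equal to the rank of $\theta$. There is an isometry $W$ from the support of $\theta$ to $\cH_Y$ with $W\psi=\varphi$.

\begin{definition}
A {\bf model} is a class of channels between distributed systems, called protocols, each with a nonnegative cost. It contains the local operations at zero cost. It is closed under composition and tensor products, under which costs at most add.

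The model is {\bf connected} if, for every $\delta>0$, it contains qubit channels from the hub to each party and from each party to the hub that have finite cost and are within $\delta$ of the identity in diamond norm.

The {\bf optimal cost} of a task is the infimum of the numbers $r$ for which there are, for all large $n$, protocols of cost at most $rn$ whose errors tend to zero.
\end{definition}

\section{Correcting a small deviation with little communication}
\label{sec:correct}

\begin{theorem}
\label{thm:correct}
Let $X$ be a distributed system, $V_0,V_1:\cH\to\cH_X$ isometries, and $0<\varepsilon\le1/2$. For every $n$ there is a protocol $\mathcal P$ on $X^n$ that uses local operations and at most
\begin{equation}
\label{eq:cost}
nf(\varepsilon,d_X)+16m/\varepsilon
\end{equation}
qubits, in at most $16/\varepsilon$ rounds, such that
\begin{equation}
\label{eq:error}
\left\|\mathcal P(V_0^{\otimes n}\xi)-V_1^{\otimes n}\xi\right\|_1\le\frac{16}{\varepsilon}\,e^{-\varepsilon^2n/12}
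\end{equation}
for every pure state $\xi$ of $\cH^{\otimes n}$ and a reference, in either of the following cases:
\begin{enumerate}
\item[(a)] the marginal of $\xi$ on $\cH^{\otimes n}$ is $\rho^{\otimes n}$, where $\tr\,\rho(V_1-V_0)^\dagger(V_1-V_0)\le\varepsilon^2$;
\item[(b)] $\|V_1-V_0\|\le\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first give an exact procedure for one copy. Put $V_\pm=(V_1\pm V_0)/2$. Since $V_0$ and $V_1$ are isometries, $V_+^\dagger V_-+V_-^\dagger V_+=0$. Hence, for real $x,y$,
\begin{equation}
\label{eq:gram}
(xV_++yV_-)^\dagger(xV_++yV_-)=x^2V_+^\dagger V_++y^2V_-^\dagger V_- .
\end{equation}
Let $T=\lceil\pi/\varepsilon\rceil\le4/\varepsilon$, let $a=\pi/(2T)\le\varepsilon/2$, and let $a_j=(2j-1)a$. By \eqref{eq:gram} and (F3), for $j=1,\dots,T$ there is a unitary $U_j$ on $X$ with
\begin{equation}
U_j(\sin a\,V_+-\sin a_j\,V_-)=-\sin a\,V_+-\sin a_j\,V_- .
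\end{equation}

The hub holds a control qubit, initially $\ket0$. Write $e(t)=\cos t\ket0+\sin t\ket1$. The $j$th \emph{query} applies $U_j$ if the control is $1$. The hub rotates the control by $a$ before the first query, by $2a$ between queries, and by $a$ after the last one. We start from $e(0)\otimes(V_+-V_-)=\ket0\otimes V_0$. By induction, query $j$ acts as
\begin{equation}
\label{eq:step}
e(a)\otimes V_+-e(a_j)\otimes V_-\ \longmapsto\ e(-a)\otimes V_+-e(a_j)\otimes V_- .
\end{equation}
We therefore end with $e(0)\otimes V_+-e(\pi)\otimes V_-=\ket0\otimes V_1$.

Now run this on $n$ copies in parallel. By \eqref{eq:gram} and \eqref{eq:step}, the event that one control is $1$ at query $j$ corresponds to the operator
\[
P_j=\sin^2\!a\;V_+^\dagger V_++\sin^2\!a_j\;V_-^\dagger V_-\le\frac{\varepsilon^2}{4}I+V_-^\dagger V_-
\]
on $\cH$. Let $z$ be the set of copies whose control is $1$. In both cases (a) and (b),
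\[
\Exp\,2^{|z|}=\bra\xi(I+P_j)^{\otimes n}\ket\xi\le(1+\varepsilon^2/2)^n .
\]
Markov's inequality gives
\begin{equation}
\label{eq:tail}
\Pr\{|z|>\varepsilon^2n\}\le e^{-(\ln2-1/2)\varepsilon^2n}\le e^{-\varepsilon^2n/6}.
\end{equation}

The protocol $\mathcal P$ replaces each parallel query by the unitary that performs it if $|z|\le\varepsilon^2n$ and does nothing otherwise. By \eqref{eq:tail}, the two unitaries differ by at most $2e^{-\varepsilon^2n/12}$ on the state of the exact procedure. Summing over the $T$ queries, using (F1) and discarding the controls, we get \eqref{eq:error}.

It remains to implement a truncated query. All the following steps are coherent. The hub sends each party a description of $z$, or of the empty set if $z$ is too large. This takes $\lceil nh(\varepsilon^2)\rceil$ qubits. Party $i$ swaps its shares of the listed copies into $\lfloor\varepsilon^2n\rfloor$ blank registers and sends these to the hub. The hub applies $U_j$ to each listed copy and returns the registers. The party swaps them back and returns the description, which the hub uncomputes. Every work register is now blank again.

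Each query takes four rounds, and the total number of qubits is at most
\[
2T\left[\varepsilon^2n\log d_X+(m-1)\left(nh(\varepsilon^2)+2\right)\right].
\]
Since $h(\varepsilon^2)\le2\varepsilon^2\log(2/\varepsilon)$, this is at most \eqref{eq:cost}.
\end{proof}

\begin{corollary}
\label{cor:vectors}
Let $\Psi,\Psi'$ be pure states of a distributed system $X$ and an inaccessible system $R$. Suppose that $\Psi^R=\Psi'^R$ and $\|\Psi-\Psi'\|\le\varepsilon\le1/2$. Then $\Psi^{\otimes n}$ can be converted into $\Psi'^{\otimes n}$ with the communication and error of Theorem~\ref{thm:correct}.
\end{corollary}

\begin{proof}
By (F3), $\Psi'=U\Psi$ for a unitary $U$ on $X$. Use case (a) with $V_0=I$ and $V_1=U$.
\end{proof}

\noindent{\bf Remark}: The marginals on the inaccessible system must agree exactly, because the parties cannot change them. For this reason Corollary~\ref{cor:vectors} alone cannot repair a noisy protocol. If the protocol hands its input to the environment with a small probability, the environment becomes correlated with the reference, and no later operation removes that correlation.

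\section{Decoupling by permutations}
\label{sec:mask}

Let $\Sym_N$ be the channel that applies a uniformly random permutation to $X^N$ and does nothing to the reference. Applied to $\psi^{\otimes N}$, it leaves correlations between the collective fluctuations of $X^N$ and of $R^N$. We cover these with extra systems whose fluctuations are larger by a constant factor.

\begin{theorem}
\label{thm:mask}
Let $\psi^{XR}$ be pure, $\theta=\psi^X$, $0<\beta\le1/4$ and $0<\eta\le1$. Put $\ell=\lfloor\beta N\rfloor$ and $L=N-2\ell$. There is a constant $C$, independent of $N$, such that for all large $N$ there is a state $\omega$ on $X^{2\ell}$ with $\omega\le C\theta^{\otimes2\ell}$ and
\begin{equation}
\label{eq:mask}
\left\|\Sym_N(\psi^{\otimes L}\otimes\omega)-(\psi^R)^{\otimes L}\otimes\Sym_N(\theta^{\otimes L}\otimes\omega)\right\|_1\le\eta .
\end{equation}
\end{theorem}

\begin{proof}
Restrict $X$ to the support of $\theta$, and identify $R$ with $X$ through the Schmidt bases. The claim is trivial if $\theta$ is pure, so assume that it is not. Give the operators on $X$ and on $R$ the inner product
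\[
\langle A,B\rangle=\tr\,A^\dagger\theta^{-1/2}B\theta^{-1/2},
\]
and extend it to tensor products. Denote its norm by $\|\cdot\|_\theta$. H\"older's inequality gives $\|A\|_1\le\|A\|_\theta$, and symmetrization is an orthogonal projection.

Choose an orthonormal Hermitian basis $G_0=\theta,G_1,\dots,G_D$. Then $\tr\,G_a=0$ for $a\ge1$, and
\begin{equation}
\label{eq:psi}
\psi^{RX}=\sum_{a=0}^D\overline{G_a}\otimes G_a .
\end{equation}
Indeed, the sum is the same for all orthonormal bases, and the identity is immediate for the basis $(\theta_i\theta_j)^{1/4}\ket i\bra j$, where the $\theta_i$ are the eigenvalues of $\theta$.

For $u\in\mathbb R^D$ put
\[
\theta_u=\theta+N^{-1/2}\sum_{a\ge1}u_aG_a .
\]
For $u$ in any bounded set, this is a state once $N$ is large. Let $v$ be uniform on $[-w,w]^D$, where $w$ will be a large constant, and put $\omega_w=\Exp_v\,\theta_v^{\otimes\ell}$. We first show that $\omega=\theta^{\otimes\ell}\otimes\omega_w$ satisfies \eqref{eq:mask} with $\eta/2$. Let $N'=N-\ell$, and let $\Gamma(A)=\Sym_N(A\otimes\omega_w)$. This is a channel from $X^{N'}$ to $X^N$, and $\Gamma\circ\Sym_{N'}=\Gamma$.

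\emph{Step 1: reduction to finitely many operators.}
For a multi-index $\alpha\in\mathbb N^D$ with $|\alpha|\le n$, consider the $n$-fold tensor products that contain $G_a$ exactly $\alpha_a$ times for each $a\ge1$, and $\theta$ elsewhere. Their number is
\[
b(n,\alpha)=\frac{n!}{(n-|\alpha|)!\,\alpha!}.
\]
Let $F_\alpha^{(n)}$ be their sum divided by $\sqrt{b(n,\alpha)}$. These operators form an orthonormal basis of the permutation-invariant operators. From \eqref{eq:psi},
\begin{equation}
\Sym_{N'}(\psi^{\otimes L}\otimes\theta^{\otimes\ell})=\sum_{|\alpha|\le L}\sqrt{\frac{b(L,\alpha)}{b(N',\alpha)}}\ \overline{F_\alpha^{(L)}}\otimes F_\alpha^{(N')}.
\end{equation}
For large $N$, the squared coefficient is at most $(L/N')^{|\alpha|}\le(1-\beta/2)^{|\alpha|}$. This bound is summable over $\mathbb N^D$. Hence there is a $k$, independent of $N$ and $w$, such that the terms with $|\alpha|>k$ have a sum of norm at most $\eta/4$. The term $\alpha=0$ is $(\psi^R)^{\otimes L}\otimes\theta^{\otimes N'}$. Applying $\Gamma$, we find that the left side of \eqref{eq:mask} is at most
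\begin{equation}
\label{eq:finite}
\frac\eta4+\sum_{0<|\alpha|\le k}\left\|\Gamma(F_\alpha^{(N')})\right\|_1 .
\end{equation}

\emph{Step 2: product states.}
Fix $u,v\in\mathbb R^D$. Put $s=(1-\beta)u+\beta v$, $A=\theta_u^{\otimes N'}\otimes\theta_v^{\otimes\ell}$ and $B=\theta_s^{\otimes N}$. We have $\langle\theta_x,\theta_y\rangle=1+x\cdot y/N$, so $\langle A,B\rangle$ and $\langle B,B\rangle$ both tend to $e^{s\cdot s}$.

Let $x_i=u$ for $i\le N'$ and $x_i=v$ otherwise. For a uniformly random permutation $\pi$,
\[
\langle A,\Sym_NA\rangle=\Exp_\pi\prod_{i=1}^N\left(1+\frac{x_i\cdot x_{\pi(i)}}N\right).
\]
The number of $i\le N'$ with $\pi(i)\le N'$ is hypergeometric, and its ratio to $N$ tends to $(1-\beta)^2$ in probability. Hence the bounded quantity $N^{-1}\sum_ix_i\cdot x_{\pi(i)}$ tends to $s\cdot s$ in probability, and this inner product also tends to $e^{s\cdot s}$. It follows that $\|\Sym_NA-B\|_\theta\to0$.

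Averaging over $v$ and using bounded convergence for the trace norm, we get
\[
\left\|\Gamma(\theta_u^{\otimes N'})-\Exp_v\,\theta_{(1-\beta)u+\beta v}^{\otimes N}\right\|_1\to0 .
\]
In this average, replacing $u$ by $0$ amounts to translating the cube by $(1-\beta)u/\beta$. The $L^1$ distance between the two uniform densities then gives
\begin{equation}
\label{eq:shift}
\limsup_{N\to\infty}\left\|\Gamma(\theta_u^{\otimes N'}-\theta^{\otimes N'})\right\|_1\le\frac1{\beta w}\sum_a|u_a| .
\end{equation}

\emph{Step 3: from product states to $F_\alpha$.}
Use the basis $F^{(N')}_\alpha$ to regard the invariant operators as vectors in $\ell^2(\mathbb N^D)$. The coordinates of $\theta_u^{\otimes N'}$ are $u^\alpha\sqrt{b(N',\alpha)/N^{|\alpha|}}$. They are bounded in modulus by $|u^\alpha|/\sqrt{\alpha!}$, so they converge in $\ell^2$ to the vector
\[
g(u)_\alpha=\frac{(\sqrt{1-\beta}\,u)^\alpha}{\sqrt{\alpha!}} .
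\]
The vectors $g(u)-g(0)$ span a dense subspace of $\{x\in\ell^2:x_0=0\}$. To see this, note that a vector in that space orthogonal to all of them defines an everywhere convergent power series that vanishes on $\mathbb R^D$.

Thus, for each $\alpha\ne0$ and $\eta'>0$, there are finitely many $u^{(j)}$ and coefficients $c_j$, independent of $N$ and $w$, with
\[
\limsup_{N\to\infty}\Big\|F_\alpha^{(N')}-\sum_jc_j\big(\theta_{u^{(j)}}^{\otimes N'}-\theta^{\otimes N'}\big)\Big\|_1\le\eta' .
\]
Together with \eqref{eq:shift}, this shows that $\limsup_N\|\Gamma(F_\alpha^{(N')})\|_1\to0$ as $w\to\infty$. We can therefore fix $w$ such that \eqref{eq:finite} is at most $\eta/2$ for all large $N$.

\emph{Step 4: the operator bound.}
Write $\theta_v=\theta^{1/2}(I+H_v/\sqrt N)\theta^{1/2}$, where $H_v$ does not depend on $N$ and $\tr\,\theta H_v=0$. With $\tau=\theta^{\otimes\ell}$, we have $\omega_w=\tau^{1/2}Q\tau^{1/2}$ for $Q=\Exp_v(I+H_v/\sqrt N)^{\otimes\ell}\ge0$. For independent $v,v'$,
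\[
\tr\,\tau Q^2=\Exp_{v,v'}\left(1+\frac{\tr\,\theta H_vH_{v'}}N\right)^{\ell}\le C_0,
\]
with $C_0$ independent of $N$.

Delete from $Q$ the eigenvalues greater than $t=8C_0/\eta$. This removes from $\omega_w$ a positive operator of trace at most $C_0/t=\eta/8$. After normalizing, we have a state $\omega'\le2t\tau$ with $\|\omega'-\omega_w\|_1\le\eta/4$. Replacing $\omega_w$ by $\omega'$ changes the left side of \eqref{eq:mask} by at most $\eta/2$. The theorem holds with $\omega=\theta^{\otimes\ell}\otimes\omega'$ and $C=2t$.
\end{proof}

\section{Error reduction}
\label{sec:main}

We can now prove the main result. Different uses of the channel $\Lambda$ below are independent, and the parties have no access to its environment.

\begin{theorem}
\label{thm:main}
For every task and every $\gamma>0$, there are $N_0$, $\delta_0>0$ and $c_0>0$ with the following property. Let $\Lambda:X^N\to Y^NZ^N$ be any channel with $N\ge N_0$ and error at most $\delta_0$. Then, for all large $n$, there is a protocol for $n$ copies with error at most
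\begin{equation}
e^{-c_0n/N}
\end{equation}
that consists of local operations, at most $(1+\gamma)n/N$ uses of $\Lambda$, and at most $\gamma n$ qubits of noiseless two-way communication. The number of rounds of communication and of parallel uses of $\Lambda$ is bounded independently of $n$.
\end{theorem}

\begin{proof}
Let $d=\max\{2,|X|,|Y||Z|\}$. Choose $0<\beta\le1/4$, $0<\varepsilon\le1/2$ and a positive integer $S$ such that
\begin{equation}
\label{eq:choice}
\frac1{1-2\beta}<1+\gamma,\qquad \frac{4m\log d}S+2\beta\log d+2f(\varepsilon,d^{3m})<\frac\gamma2 .
\end{equation}
Apply Theorem~\ref{thm:mask} with this $\beta$ and $\eta=\varepsilon^4/512$, and put $\delta_0=\varepsilon^2/(8C)$. Take $N_0$ so large that the theorem applies and $d^{-N/2}\le\eta$ for $N\ge N_0$. Put
\[
\zeta=\Sym_N(\theta^{\otimes L}\otimes\omega)\le C\theta^{\otimes N}.
\]

We first reduce the number of permutations. Draw $M=d^{3N}$ independent uniform permutations and average their action on $\psi^{\otimes L}\otimes\omega$. The expected squared Hilbert--Schmidt distance from the full average is at most $1/M$. The dimension is at most $d^{2N}$, so the expected trace-norm distance is at most $d^N/\sqrt M\le\eta$. Fix $\pi_1,\dots,\pi_M$ that attain this bound. The \emph{key} is the distributed state
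\[
\kappa^K=M^{-1/2}\sum_{k=1}^M\ket k^{K_1}\cdots\ket k^{K_m}.
\]

Next we describe an exact procedure for one block of $L$ copies and one key.

\emph{Shuffling.}
The hub prepares a purification $\hat\omega$ of $\omega$, keeps the purifying register $P$, where $|P|\ge d^{2N}$, and distributes the rest. Each party applies $\pi_k$ to its $N$ systems, controlled on its share of the key. Call the resulting pure state $\Xi$. Tracing out the key averages over $k$, so \eqref{eq:mask} gives
\[
\left\|\Xi^{R^LX^N}-(\psi^R)^{\otimes L}\otimes\zeta\right\|_1\le2\eta .
\]

\emph{First correction.}
By (F2), there is a pure state $\Xi'$ of the same systems with
\begin{equation}
\label{eq:first}
\Xi'^{R^LX^N}=(\psi^R)^{\otimes L}\otimes\zeta,\qquad\|\Xi-\Xi'\|\le\sqrt{2\eta}=\varepsilon^2/16 .
\end{equation}
The two states have the same marginal on $R^L$. The parties apply a unitary that takes $\Xi$ to $\Xi'$.

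\emph{Use of the channel.}
The parties apply $\Lambda$ to $X^N$. Controlled on the key, they then apply $\pi_k^{-1}$ to $Y^N$ and leave $Z^N$ alone. Include the environment $E$ of a Stinespring dilation of $\Lambda$, and call the resulting pure state $\Theta$. The input of $\Lambda$ was exactly independent of the reference, so
\begin{equation}
\label{eq:noleak}
\Theta^{R^LE}=(\psi^R)^{\otimes L}\otimes\Theta^E .
\end{equation}

Suppose that we had started from $\Xi$, and had applied $W^{\otimes N}$ and appended $\sigma^{\otimes N}$ in place of $\Lambda$. Since $W^{\otimes N}$ intertwines the permutations, the result would have been $\Upsilon\otimes\sigma^{\otimes N}$, where
\[
\Upsilon=\varphi^{\otimes L}\otimes(W^{\otimes2\ell}\hat\omega)\otimes\kappa
\]
is pure. By Lemma~\ref{lem:dominate} applied to $\Xi'$, and by \eqref{eq:first} and (F1),
\begin{equation}
\left\|\tr_E\,\Theta-\Upsilon\otimes\sigma^{\otimes N}\right\|_1\le C\delta_0+\varepsilon^2/8=\varepsilon^2/4 .
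\end{equation}

\emph{Second correction.}
Lemma~\ref{lem:final} provides a register $J$, which we give to the hub, and a pure state $\chi^{Z^NEJ}$ with
\[
\chi^{Z^N}=\sigma^{\otimes N},\qquad\chi^E=\Theta^E,\qquad\|\Theta\otimes\ket0^J-\Upsilon\otimes\chi\|\le\varepsilon .
\]
By \eqref{eq:noleak}, the two vectors in the last expression have the same marginal on the inaccessible system $R^LE$. The parties apply a unitary that takes the first to the second. They now have exactly $\varphi^{\otimes L}\otimes\sigma^{\otimes N}$, and the key is back in the state $\kappa$.

For $n$ copies, put $B=\lceil n/(SL)\rceil$ and run $S$ successive batches of $B$ parallel blocks. The hub distributes $B$ keys at the start, and every batch reuses them. Fewer than $SL$ copies of the source are missing. The hub prepares and distributes these, leaving their references untouched, and the surplus outputs are discarded at the end.

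In each batch, both corrections are carried out by Corollary~\ref{cor:vectors} on $B$ copies of the block state. In both, the parties other than the hub hold a system of dimension at most $d^NM^{m-1}\le d^{3mN}$ per block. Comparing with the exact procedure one correction at a time, the total error is at most
\[
\frac{32S}\varepsilon\,e^{-\varepsilon^2B/12}\le\frac{32S}\varepsilon\,e^{-\varepsilon^2n/(12SN)} .
\]
We may therefore take $c_0=\varepsilon^2/(13S)$.

The number of uses of $\Lambda$ is $SB\le n/((1-2\beta)N)+S$. The keys take at most $4mBN\log d$ qubits, the extra systems take $2\beta SBN\log d+O(1)$, and the corrections take $2SBNf(\varepsilon,d^{3m})+O(1)$. Here $O(1)$ is independent of $n$, and also covers the missing copies. Since $SBN\le2n+O(1)$, both claimed bounds follow from \eqref{eq:choice} for large $n$. There are $O(S/\varepsilon)$ rounds.
\end{proof}

\begin{corollary}
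\label{cor:model}
In a connected model, let $r$ exceed the optimal cost of a task. Then there is $c>0$ such that, for all large $n$, some protocol of cost at most $rn$ has error at most $e^{-cn}$.
\end{corollary}

\begin{proof}
Choose $r'$ strictly between the optimal cost and $r$. With the constant $\mu$ of Lemma~\ref{lem:supply}, choose $\gamma>0$ such that $(1+\gamma)r'+2\mu\gamma<r$. For some $N\ge N_0$, the model has a protocol $\Lambda$ with cost at most $r'N$ and error at most $\delta_0$. Apply Theorem~\ref{thm:main}.

The noiseless communication consists of at most $k$ messages, where $k$ is independent of $n$. Pad each to at least $\gamma n/k$ qubits, and send it by Lemma~\ref{lem:supply}. This costs at most $2\mu\gamma n+O(1)$ and adds at most $k2^{-\gamma n/k}$ to the error.
\end{proof}

\noindent{\bf Remark}: Some overhead linear in $n$ is unavoidable in general. Maximally entangled states can be diluted into a partially entangled pure state with vanishing error and $o(n)$ communication \cite{lo}. The lower bound of Hayden and Winter \cite{hw} shows that linear communication is needed once the error is exponentially small.

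\section{Conversion of entangled states}

\begin{definition}
Let $\rho$ and $\sigma$ be $m$-partite states. A rate $r$ is {\bf achievable} if there are protocols $\Lambda_n$, made of local operations and finitely many rounds of classical communication (LOCC), with
\[
\left\|\Lambda_n(\rho^{\otimes n})-\sigma^{\otimes\lfloor rn\rfloor}\right\|_1\to0 .
\]
The supremum of the achievable rates is $\mathcal R(\rho\to\sigma)$. The state $\rho$ is {\bf distillable} if LOCC on finitely many copies can produce an EPR pair between the hub and any other party with arbitrarily small error.
\end{definition}

Exponential bounds are known when $\sigma$ is an EPR pair \cite{bcy,datta}. The following theorem allows any target and any number of parties.

\begin{theorem}
Let $\rho$ be distillable, let $\sigma$ be arbitrary, and let $0<r<\mathcal R(\rho\to\sigma)$. There is $c>0$ such that, for all large $n$, some LOCC protocol satisfies
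\begin{equation}
\left\|\Lambda_n(\rho^{\otimes n})-\sigma^{\otimes\lfloor rn\rfloor}\right\|_1\le e^{-cn}.
\end{equation}
The number of rounds is bounded independently of $n$.
\end{theorem}

\begin{proof}
Take the model of LOCC protocols that consume copies of $\rho$, with the number of copies as the cost. Distillation and teleportation make it connected. The optimal cost of generating $\sigma$ is less than $1/r$. Apply Corollary~\ref{cor:model} to $\lfloor rn\rfloor$ copies of $\sigma$ at cost $1/r$ each. The resulting protocol consists of a bounded number of parallel executions of fixed finite-round protocols, with local operations in between.
\end{proof}

\noindent{\bf Remark}: For state generation the shuffling can be omitted, and the constants become explicit. Suppose that a block protocol produces a state $\tau$ with $\|\tau-\sigma^{\otimes N}\|_1\le\varepsilon^2\le1/4$. Apply Theorem~\ref{thm:correct}(a) to the isometry of Lemma~\ref{lem:marginal}, with $J$ at the hub. Then $B$ blocks are converted into $\sigma^{\otimes NB}$ with error at most $(16/\varepsilon)e^{-\varepsilon^2B/12}$, using at most $NBf(\varepsilon,d_Z)+16m/\varepsilon$ qubits.

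\section{Source coding and nonlocal gates over networks}

\begin{definition}
Let $\theta$ be a state of a distributed system $X$, with purification $\psi$. Let $W$ be an isometry from the support of $\theta$ to a distributed system $Y$. {\bf Implementing $W$ on the source $\theta$} is the state transfer task with target $\varphi=W\psi$.
\end{definition}

If $W$ only reassigns subsystems to parties, this includes state merging, state redistribution, distributed compression and state exchange \cite{uncommon}. If $W$ is a unitary acting across the parties, it is the implementation of a nonlocal gate on an i.i.d.\ input, as in Ref.~\cite{wsm}.

The model may be LOCC with the consumed EPR pairs as the cost. It may also be a network of noisy memoryless channels or gates, with the number of uses as the cost. Such a network is connected if it has positive quantum capacity from the hub to every party and back. We do not assume that source coding and channel coding can be separated.

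\begin{theorem}
In a connected model, let $r$ exceed the optimal cost of implementing $W$ on $\theta$. There are $c>0$ and, for all large $n$, protocols $\Lambda_n$ of cost at most $rn$ such that
\begin{equation}
\left\|\Lambda_n(\xi)-W^{\otimes n}\xi\right\|_1\le e^{-cn}
\end{equation}
for every pure state $\xi$ of $X^n$ and a reference that satisfies $\xi^{X^n}\le e^{cn}\theta^{\otimes n}$.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:model} gives protocols with error at most $e^{-2cn}$ on $\psi^{\otimes n}$, for some $c>0$. Apply Lemma~\ref{lem:dominate} with $C=e^{cn}$.
\end{proof}

In particular, one sequence of protocols serves all i.i.d.\ sources sufficiently close to $\theta$ within its support. It also serves the source conditioned on any measurement outcome of the reference that has probability at least $e^{-cn}$.

\section{Channel simulation with coherent resources}

If the parties keep the environment of their protocol, nothing needs to be hidden from it. We can then allow any target channel, and also worst-case inputs.

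\begin{definition}
Let $\cM$ be a channel between distributed systems $X$ and $Y$. A {\bf coherent simulation} is a sequence of isometries $V_N:X^N\to Y^NJ_N$, where $J_N$ is a distributed system with $\log d_{J_N}=O(N)$. Let $\Lambda_N$ be $V_N$ followed by discarding $J_N$. The {\bf worst-case error} is $\|\Lambda_N-\cM^{\otimes N}\|_\diamond$. The {\bf error on a pure source $\psi^{XR}$} is $\|(\Lambda_N-\cM^{\otimes N})(\psi^{\otimes N})\|_1$.
\end{definition}

Protocols built from local operations and $O(N)$ uses of noiseless qubit channels, fixed pure states and fixed isometric gates have this form. To see this, dilate the local operations, postpone all discarding, and let each party input half of a local maximally entangled state. Each use of a resource multiplies the Schmidt rank between a party and the rest by at most a constant. Hence each party's share of $J_N$ occupies a fixed subspace of dimension $2^{O(N)}$.

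\begin{theorem}
Suppose that a coherent simulation of $\cM$ has vanishing error, either in the worst case or on a pure source, and let $\gamma>0$. For every large enough $N$ there is $c>0$ such that the following holds for all large $n$. Local operations, $\lceil n/N\rceil$ uses of $V_N$ and at most $\gamma n$ qubits of two-way communication simulate $\cM^{\otimes n}$ with error at most $e^{-cn}$ in the same sense.
\end{theorem}

\begin{proof}
There is a constant $d$ with $d_{Y^NJ_N}\le d^N$. Choose $\varepsilon\le1/2$ with $f(\varepsilon,d)<\gamma$, and let $N$ be so large that the error is less than $\varepsilon^2$. We may enlarge the hub's share of $J_N$ freely.

Consider first a source $\psi$. By (F2), $\cM(\psi)^{\otimes N}$ has a purification within $\varepsilon$ of $V_N\psi^{\otimes N}$. Both vectors have the marginal $(\psi^R)^{\otimes N}$, so Corollary~\ref{cor:vectors} applies.

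For the worst case we use the following theorem of Kretschmann, Schlingemann and Werner \cite{ksw}. For two channels, the infimum of $\|A-A'\|^2$ over Stinespring dilations $A,A'$ with a common environment is at most their diamond distance. Choose such dilations of $\Lambda_N$ and $\cM^{\otimes N}$ with $\|A-A'\|\le\varepsilon$. By the uniqueness of dilations, there is an isometry $\iota$ from their environment into the enlarged $J_N$ with $\iota A=V_N$. Theorem~\ref{thm:correct}(b) then applies to the pair $\iota A,\iota A'$.

In either case, fill the last block with dummy inputs, which in the first case are copies of $\psi$ prepared by the hub. Apply $V_N$ to each block, correct all blocks together, and discard the registers $J_N$ and the surplus outputs. The communication is at most $nf(\varepsilon,d)+O(1)$, and the error is at most $(16/\varepsilon)e^{-\varepsilon^2n/(12N)}$.
\end{proof}

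\section{Conclusions}

For state transfer and state generation in a connected model, asking for an exponentially small error does not change the optimal cost. Any future achievability proof for one of these tasks therefore comes with a positive error exponent, whatever method it uses.

Three cases remain open. The first is simulation with noisy resources when the target is a general noisy channel, or when the error is measured in the worst case. The second is one-way models, since our corrections are interactive. The third is LOCC conversion from undistillable states, for which Theorem~\ref{thm:main} needs qubits that the source cannot provide.

\appendix

\section{Lemmata}

\begin{lemma}
\label{lem:dominate}
Let $\Lambda:X^N\to Y^NZ^N$ have error $\delta$ for a task. Let $\xi^{X^NF}$ be a pure state with $\xi^{X^N}\le C\theta^{\otimes N}$. Then
\[
\left\|\Lambda(\xi)-(W^{\otimes N}\xi)\otimes\sigma^{\otimes N}\right\|_1\le C\delta .
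\]
\end{lemma}

\begin{proof}
We can write $\ket\xi=A\ket\psi^{\otimes N}$ for an operator $A$ from $R^N$ to $F$. In the Schmidt bases, $A^\dagger A$ is the transpose of $(\theta^{\otimes N})^{-1/2}\xi^{X^N}(\theta^{\otimes N})^{-1/2}$, so $\|A\|^2\le C$. The difference in the claim equals $A[\Lambda(\psi^{\otimes N})-(\varphi\otimes\sigma)^{\otimes N}]A^\dagger$.
\end{proof}

\begin{lemma}
\label{lem:marginal}
Let $u^{ZF}$ be a pure state and $\sigma^Z$ a state, with $\|u^Z-\sigma\|_1\le\delta$. There is an isometry $V:Z\to ZJ$ such that $(Vu)^Z=\sigma$ and $\|Vu-u\otimes\ket0^J\|^2\le\delta$.
\end{lemma}

\begin{proof}
We use the operator of Datta and Renner \cite{dr}. Put $\rho=u^Z$, let $\Delta$ be the positive part of $\rho-\sigma$, and let $A=\sigma^{1/2}(\sigma+\Delta)^{-1/2}$, with the inverse taken on the support. Then $\tr\,\Delta\le\delta/2$, $\rho\le\sigma+\Delta$, $A^\dagger A\le I$ and $A\rho A^\dagger\le\sigma$. With $H=(A+A^\dagger)/2\le I$, we have
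\[
\tr\,(I-H)\rho\le\tr\,(I-H)(\sigma+\Delta)=1+\tr\,\Delta-\tr\,\sigma^{1/2}(\sigma+\Delta)^{1/2}\le\tr\,\Delta .
\]
The last step uses the operator monotonicity of the square root.

Let $\tau$ be the state proportional to $\sigma-A\rho A^\dagger$, or any state if this operator is zero. The channel
\[
x\mapsto AxA^\dagger+\tr[(I-A^\dagger A)x]\,\tau
\]
maps $\rho$ to $\sigma$. It has a Stinespring isometry $V$ with $\bra0^JV=A$, and $\|Vu-u\otimes\ket0\|^2=2\,\tr\,(I-H)\rho\le\delta$.
\end{proof}

\begin{lemma}
\label{lem:final}
Let $\Theta^{AZE}$ and $\Upsilon^A$ be pure states and $\sigma^Z$ a state, with $\|\Theta^{AZ}-\Upsilon\otimes\sigma\|_1\le\delta$. There are a system $J$, a unit vector $\ket0^J$ and a pure state $\chi^{ZEJ}$ such that
\[
\chi^Z=\sigma,\qquad\chi^E=\Theta^E,\qquad\|\Theta\otimes\ket0^J-\Upsilon\otimes\chi\|\le2\sqrt\delta .
\]
\end{lemma}

\begin{proof}
Let $A'$ be a copy of $A$. The vectors $\Theta^{AZE}\otimes\Upsilon^{A'}$ and $\Upsilon^A\otimes\Theta^{A'ZE}$ have inner product $\bra\Upsilon\Theta^A\ket\Upsilon\ge1-\delta/2$. Their distance is thus at most $\sqrt\delta$.

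Since $\|\Theta^Z-\sigma\|_1\le\delta$, Lemma~\ref{lem:marginal} gives an isometry $V:Z\to ZJ'$ such that $\chi=V\Theta^{A'ZE}$ has marginal $\sigma$ on $Z$ and is within $\sqrt\delta$ of $\Theta^{A'ZE}\otimes\ket0^{J'}$. Its marginal on $E$ is still $\Theta^E$. Take $J=A'J'$ and $\ket0^J=\Upsilon^{A'}\otimes\ket0^{J'}$.
\end{proof}

\begin{lemma}
\label{lem:supply}
In a connected model there is a constant $\mu$ such that, for all large $q$, one can send $q$ qubits between the hub and any party, in either direction, at cost at most $\mu q$ and with diamond-norm error at most $2^{-q}$.
\end{lemma}

\begin{proof}
This is ordinary concatenation. By Ref.~\cite{cs}, for all large $q$ there is a code that encodes $q$ qubits into $2q$ and corrects arbitrary errors on at most $q/100$ of them. Send the encoded qubits through a channel $\mathrm{id}+\Delta$ of the model with $\|\Delta\|_\diamond\le2^{-300}$.

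Expand $(\mathrm{id}+\Delta)^{\otimes2q}=\sum_z\Delta_z$, where $\Delta_z$ applies $\Delta$ at the positions in the set $z$. The empty set gives the identity after decoding. If $0<|z|\le q/100$, then $\Delta_z$ is a linear combination of correctable channels whose coefficients sum to zero, so it gives zero after decoding. The remaining terms have total norm at most $2^{2q}2^{-3q}$.
\end{proof}

\end{document}
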